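# Truthful Auctions for Rank-r Hypergraph Valuations: Matching the Geometric Rounding up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a combinatorial auction with rank-$r$ hypergraph valuations, each player's value is a polynomial of degree at most $r$, with nonnegative coefficients, in his assignment variables. When the coefficients are known, the geometric rounding of Ge, He, Ye and Zhang recovers a $1/r$ fraction of the linear programming bound. We show that an $\Omega(1/r)$ fraction can still be recovered, in expectation, when the coefficients are private. Our randomized mechanism runs in polynomial time, uses no prior distribution, and is truthful for every outcome of its coins. The order of the ratio is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This answers, up to a constant factor, a question of Abraham, Babaioff, Dughmi and Roughgarden, whose truthful mechanism has ratio $O(\log^r m)$ on $m$ items. With $B$ copies of every item we obtain the ratio $O(r^{1/B}\log^{21}2r)$.

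**Keywords:** combinatorial auction; truthful mechanism; linear programming; approximation algorithm; randomized rounding.

## 1. Introduction

Dependent rounding turns a fractional assignment into an integral one while keeping related objects together. The sequential scheme of Kleinberg and Tardos [12] and the geometric rounding of Ge, He, Ye and Zhang [9] share the following property. If a player holds at least a fraction $z$ of each of $r$ items, he receives all of them with probability at least $z/r$. Ge et al. derive from this an $r$-approximation for winner determination with single-minded players [9, Theorem 10], and they propose objectives of high polynomial degree as a further application.

For auctions, the natural polynomial objective is the *rank-$r$ hypergraph valuation*
$$v_j(S)=\sum_{e\subseteq S}w_{je},\qquad w_{je}\ge 0,$$
where $e$ ranges over a list of nonempty sets of at most $r$ items, called *edges*. A player may have many edges and may want arbitrarily many items. By linearity, either rounding gives an $r$-approximation; this was shown for the Kleinberg–Tardos scheme by Abraham, Babaioff, Dughmi and Roughgarden [1].

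An auctioneer, however, has to ask the players for the coefficients. A randomized mechanism is *universally truthful* if, for every outcome of its coins and all reports of the others, a player maximizes value minus payment by reporting correctly. It is *truthful in expectation* if this holds on average over the coins. Abraham et al. ask whether truthful auctions can achieve ratios as good as those of algorithms. For constant $r$ they give a truthful-in-expectation mechanism with ratio $O(\log^r m)$ on $m$ items. We know of no better published bound for this class.

Other results need different assumptions or give weaker ratios. Single-minded players can be treated greedily [17]. Bundles of bounded size can be treated by the Lavi–Swamy decomposition [15, 18], but that method does not apply directly to hypergraph valuations [1, Remark 4.3]. With a known product prior, posted prices achieve $O(r)$ [7, 8]. Without a prior, random sampling gives $O(\sqrt m)$ for general valuations [6] and much better bounds for complement-free ones [4, 19].

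**The Winner Determination Problem.** Our main result, Theorem 13, is a universally truthful polynomial-time $O(r)$-approximation for rank-$r$ hypergraph valuations, relative to the same LP that the geometric rounding uses. For large $r$ the ratio is $22r$. Even without incentives and with single-minded players, a ratio $o(r)$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [16]; the current hardness factor is $r/(4+\epsilon)$ for large $r$ [10]. So truthfulness costs at most a constant factor.

The mechanism is a mixture of two. The first serves *thick* markets, where the LP can spread its weight over many players. Prices can then be learned from a sample. But competition may leave the winners almost no surplus, and the loss of a few items can make them abandon their whole bundles. We pass this part of the market to a recursion, which relearns the prices more often from smaller samples.

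The second serves *thin* markets, where a sample may contain no trace of the player who values an item most. Here purchases are tentative, and a later player may buy out an earlier one. Each of the two is charged a multiple of the loss he would cause the other, and reciprocal multiples make the final bundles disjoint. A sensitivity argument shows that almost every obstruction to an unseen player has either been paid for or can be bought out cheaply.

**The Multi-Unit Winner Determination Problem.** Suppose every item has $B$ copies and a player can use one copy of each. For known single-minded valuations, Ge et al. obtain a ratio of at most $r+1$, and Srinivasan [22] obtains $O(r^{1/B})$. Theorem 14 gives a universally truthful $O(r^{1/B}\log^{21}2r)$-approximation for all rank-$r$ hypergraph valuations. This matches the integrality gap up to the logarithmic factor.

Table 1: Approximation ratios for rank-$r$ hypergraph valuations.

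| Supply | Without incentives | Truthful in expectation | This paper (universally truthful) | Lower bound |
|---|---|---|---|---|
| $1$ | $r$ [1, 9] | $O(\log^r m)$, constant $r$ [1] | $O(r)$ | $\Omega(r)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [10, 16] |
| $B$ | $O(r^{1/B})$, single-minded [22] | | $O(r^{1/B}\log^{21}2r)$ | integrality gap $\Omega(r^{1/B})$ [5] |

Several of our ingredients are known:

- pricing from a sample of players [3, 6, 13];
- multiplicative price updates and fictitious sales [2, 14];
- the division of welfare into revenue and utility [8];
- solving an LP on a sample together with one new player [11];
- stability through averaging over subsamples [21];
- monotonicity of supermodular demand [23].

Section 2 contains the basic facts on demands. Section 3 describes a pricing round used throughout. Sections 4 and 5 treat the two problems, and Section 6 lists open questions.

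## 2. Tariffs and Demands

There are $n$ players and a set $I$ of $m$ items. The bound $r$ is public, and each player reports a list of weighted edges. Let $\mathrm{LP}$ be the optimal value of
$$\text{maximize }\sum_{j,e}w_{je}z_{je}\quad\text{subject to}\quad \sum_j x_{ij}\le1,\quad z_{je}\le x_{ij}\ \ (i\in e),\quad x,z\ge0. \tag{1}$$

A *fractional solution* is a vector $y=(y_{jS})\ge0$, with value $\mathrm{val}(y)=\sum y_{jS}v_j(S)$. Its *mass* is $\max_j\sum_Sy_{jS}$, and its *load* on item $i$ is $\sum_j\sum_{S\ni i}y_{jS}$. Let $f(\tau)$ be the largest value with mass at most $\tau$ and loads at most $1$. Decomposing each vector $(x_{ij})_i$ into its level sets shows that $f(1)=\mathrm{LP}$. The function $f$ is nondecreasing, and $f(\alpha\tau)\ge\alpha f(\tau)$ for $0\le\alpha\le1$.

Write $\partial_iv(S)=v(S)-v(S\setminus\{i\})$. For a rank-$r$ hypergraph valuation this is nondecreasing in $S$, so $v$ is supermodular. Moreover,
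$$\sum_i\partial_iv(S)\le r\,v(S),\qquad v(S\setminus X)\ge v(S)-\sum_{i\in X}\partial_iv(S). \tag{2}$$

A *tariff* is a nondecreasing submodular set function $\pi$ with $\pi(\emptyset)=0$. Item prices $p$ define the tariff $p(S)=\sum_{i\in S}p_i$, and a withheld item has infinite price. The *utility* of a player is $u(\pi)=\max_S(v(S)-\pi(S))$. His *demand* $D(\pi)$ is the smallest maximizer, which exists by supermodularity and can be computed in polynomial time [20].

In all our mechanisms the coins alone decide who is a *buyer*. A buyer receives his demand for a tariff that does not depend on his report, and pays that tariff. Everyone else receives and pays nothing. Such a mechanism is universally truthful and individually rational. It remains in each case to check feasibility and welfare.

**Lemma 1.** *Let $\pi,\phi$ be tariffs and $D=D(\pi)$.*

*(a) For every $S$, $v(S\cap D)-\pi(S\cap D)\ge v(S)-\pi(S)$. Also $D(\pi+\phi)\subseteq D$.*

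*(b) If $\phi(X)\le\sum_{i\in X}\psi_i$ for all $X$, then $u(\pi)-u(\pi+\phi)\le\sum_{i\in D}\min\{\partial_iv(D),\psi_i\}$.*

*(c) If $1\le\theta<\theta+\gamma\le2$, then*
$$v(D(\theta\pi+\phi))\ge v(D((\theta+\gamma)\pi))-\frac2\gamma\big(u(\theta\pi)-u(\theta\pi+\phi)\big).$$

*Proof.* (a) The function $g=v-\pi$ is supermodular, so $g(S\cap D)\ge g(S)+g(D)-g(S\cup D)\ge g(S)$. For $S=D(\pi+\phi)$, the set $S\cap D$ is therefore also optimal for $\pi+\phi$, and minimality gives $S\subseteq D$.

(b) Delete from $D$ the items with $\psi_i\ge\partial_iv(D)$, pay the surcharge on the others, and use (2).

(c) Let $A=D(\theta\pi+\phi)$, $D'=D((\theta+\gamma)\pi)$ and $\Delta=u(\theta\pi)-u(\theta\pi+\phi)$. Then
$$v(A)-\theta\pi(A)\ge v(D')-\theta\pi(D')-\Delta,$$
$$v(D')-(\theta+\gamma)\pi(D')\ge v(A)-(\theta+\gamma)\pi(A).$$
Add these with weights $\theta+\gamma$ and $\theta$. □

For a set $Z$, define the *externality tariff* of player $j$ by
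$$\mathrm{Ext}_j[Z](X)=v_j(Z)-v_j(Z\setminus X).$$
It is the weight of the edges inside $Z$ that meet $X$, and so it is a tariff.

**Lemma 2.** *Let $A_j=D_j(\pi_j)\subseteq Z_j$ and $A_l=D_l(\pi_l)\subseteq Z_l$. Suppose that for some $\alpha>0$ both $\pi_j-\alpha\,\mathrm{Ext}_l[Z_l]$ and $\pi_l-\alpha^{-1}\mathrm{Ext}_j[Z_j]$ are nondecreasing. Then $A_j\cap A_l=\emptyset$.*

*Proof.* Suppose $X=A_j\cap A_l\neq\emptyset$. Put $\Delta_j=v_j(A_j)-v_j(A_j\setminus X)$, and define $\Delta_l$ likewise. Minimality of $A_j$ gives
$$\Delta_j>\pi_j(A_j)-\pi_j(A_j\setminus X)\ge\alpha\big(v_l((Z_l\setminus A_j)\cup X)-v_l(Z_l\setminus A_j)\big)\ge\alpha\Delta_l.$$
The last step uses supermodularity and $A_l\setminus X\subseteq Z_l\setminus A_j$. By symmetry $\Delta_l>\Delta_j/\alpha$, a contradiction. □

Since $r$ is only an upper bound on the rank, we may assume that it exceeds a large absolute constant $r_0$. We put
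$$N=\lceil\ln^2r\rceil.$$
All implied constants are absolute. We allow exact draws from finite distributions with rational probabilities.

## 3. The Pricing Round

A round acts on a *pool* of players and on the items in stock at its start. Its parameters are:

- an accuracy $\varepsilon$, where $1/\varepsilon\ge N$ is an integer;
- a sampling rate $\sigma\le\varepsilon^5$;
- a scale $\eta>0$ and capacities $c_i\le2\eta$;
- a *cut* $h^*\in\{0,\dots,1/\varepsilon-1\}$.

Put
$$d=\varepsilon^{-3},\quad \omega=\varepsilon^4\eta,\quad \tau=\sigma\omega,\quad T=2\varepsilon^{-4},\quad J=512/\varepsilon,\quad \gamma=\varepsilon/J,\quad \theta_h=1+h\gamma,$$
$$\lambda_i=\frac{\varepsilon c_i}{\omega T},\qquad g_i=\frac{c_i}\omega+10d.$$
We require $\tau\le1$. Note that $\omega d=\varepsilon\eta$, $c_i/\omega\le2d/\varepsilon$, $\lambda_i\le\varepsilon$, and $\theta_h\le1+\varepsilon$ for $h\le J$.

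**Algorithm: the Pricing Round.**

1. Each player $j$ in the pool draws a uniform *label* $(t_j,h_j)\in\{1,\dots,T\}\times\{0,\dots,J-1\}$. He is *low* if $h_j<h^*$ and *high* otherwise. Independently, he is a *learner* with probability $\sigma$, a *tester* with probability $\sigma$, and a *stayer* otherwise. Learners and testers leave the pool.
2. Start from $p=0$. For $t=1,\dots,T$, scan the players with $t_j=t$ in index order. Let $p^j$ be the price vector when $j$ is reached. His *candidate set* is $D_j=D_j(\theta_{h_j}p^j)$, and his *bids* are $b_{ij}=\partial_iv_j(D_j)$. If $j$ is a learner, set
$$p_i\leftarrow(1+\varepsilon)p_i+\varepsilon^2b_{ij}/r\qquad(i\in D_j).$$
After the scan, record $P(t)=p$ and multiply each $p_i$ by $1-\lambda_i$.
3. Let $C_i^-(x)$ and $C_i^+(x)$ count the low and high testers with $b_{ij}>x$, and let $C_i=C_i^-+C_i^+$. Let $s_i$ be the least $x\ge0$ with $C_i(x)\le g_i$. Put $c_i'=\omega(C_i^-(s_i)+d)$.
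4. Each high stayer independently becomes a buyer with probability $\tau$ and then leaves the pool. In index order, buyer $j$ is offered the items still in stock at the prices $\max\{\theta_{h_j}p^j_i,s_i\}$.

Items change hands only in Step 4. The candidate sets of stayers are used only in the analysis.

### 3.1 Analysis of the Pricing Round

The vector $p^j$ does not depend on whether $j$ is a learner, a tester or a stayer. For any quantity $F_j$ with this property, write $\langle F\rangle=\tau\sum_jE[F_j]$, summing over the initial pool. Then
$$\omega E\sum_{\text{learners}}F_j=\omega E\sum_{\text{testers}}F_j=\langle F\rangle,\qquad \tau E\sum_{\text{stayers}}F_j=(1-2\sigma)\langle F\rangle. \tag{3}$$
Put $\bar p=\frac1T\sum_tP(t)$ and
$$V=\langle v_j(D_j)\rangle,\qquad U=\langle u_j(\theta_{h_j}p^j)\rangle,\qquad \Pi=E\sum_ic_i\bar p_i.$$
A fractional solution is *admissible* if it uses only the pool and the items in stock, and has mass at most $\tau$.

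**Lemma 3.** *We have $U+\Pi\le(1+\varepsilon)V$. If $y$ is admissible with loads at most $\alpha c_i$, then $U\ge\mathrm{val}(y)-(1+2\varepsilon)\alpha\Pi$.*

*Proof.* The total decrease of $p_i$ is $\varepsilon c_i\bar p_i/\omega$, and it is at most the total increase. Summing over items and using (2) and (3) gives $\Pi\le\langle p^j(D_j)\rangle+\varepsilon V$. Since $V\ge U+\langle p^j(D_j)\rangle$, the first claim follows.

Given that $j$ is not a learner, the price trajectory is independent of $t_j$, and $p^j\le P(t_j)$. Hence $E[p^j]\le E[\bar p]/(1-\sigma)$. Now sum the inequalities
$$\tau\,u_j(\theta_{h_j}p^j)\ge\sum_Sy_{jS}\big(v_j(S)-(1+\varepsilon)p^j(S)\big)$$
and take expectations. □

Fix the learners and their labels. Let $\ell_i^-(x)$ be $\tau$ times the sum, over non-learners $j$, of the probability that a uniform label makes $j$ low and gives $b_{ij}>x$. Define $\ell_i^+(x)$ in the same way with high labels. Item $i$ is *good* if
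$$\ell_i^\pm(s_i)\le\omega\big(C_i^\pm(s_i)+d\big)\quad\text{for both signs}, \tag{4}$$
and *bad* otherwise. Each right-hand side is at most $c_i+11\varepsilon\eta\le3\eta$, and their sum is at most $c_i+12\varepsilon\eta$.

The next lemma says that the thresholds $s_i$ enforce the capacities at almost no cost.

**Lemma 4.** *Given the learners and their labels, each item is bad with probability at most $\varepsilon^4/r$. Moreover,*
$$\tau E\sum_{j\text{ stayer}}\sum_i\big(\min\{b_{ij},s_i\}+b_{ij}\mathbf 1[i\text{ bad}]\big)\le\varepsilon^3V. \tag{5}$$
*If $c_i=\eta$ for all $i$, then $V\le(1+O(\varepsilon))\,\eta f(\tau/\eta)$.*

*Proof.* Call a number *negligible* if it is at most $\mathrm{poly}(r/\varepsilon)e^{-\Omega(1/\varepsilon)}$. Since $1/\varepsilon\ge\ln^2r$, such a number is below any fixed power of $\varepsilon/r$ once $r_0$ is large.

*Bad items.* Fix a sign and an integer $0\le a\le g_i$. Only finitely many values of $x$ need be distinguished. Among those with $\ell_i^\pm(x)>\omega(a+d)$, if any, take the largest. For this $x$, the count $C_i^\pm(x)$ is a sum of independent indicators with mean above $a+d$. A violation of (4) with $C_i^\pm(s_i)=a$ forces this count to be at most $a$. By Chernoff's bound, that has probability at most
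$$\exp\Big(-\frac{d^2}{2(a+d)}\Big)\le\exp(-\varepsilon d/6).$$
The union over $a$ and both signs is negligible. The label of a stayer has no influence on which items are bad. So by (2), the second term of (5) contributes at most $\varepsilon^4V$.

*Thresholds.* Turning a stayer into a tester changes no bid and cannot lower $s_i$. Also, $s_i>x$ exactly when $C_i(x)>g_i$. The first term of (5) therefore contributes at most
$$\omega E\sum_{j\text{ tester}}\sum_i\min\{b_{ij},s_i\}=\omega\sum_i\int_0^\infty E\big[C_i(x)\mathbf 1[C_i(x)>g_i]\big]\,dx. \tag{6}$$
Fix $i$, and let $A(x)$ count the learners with $b_{ij}>x$. We split the integrand into two cases.

First let $C_i(x)>(1+\varepsilon)A(x)$. Condition on the labels and on the set of non-stayers, and reveal their roles in scanning order. Each bid is determined before its owner's role. So the roles of the successive non-stayers with $b_{ij}>x$ form an initial segment of a fair coin sequence. If the segment has length $a$, testers exceed learners in it by at least $\varepsilon a/3$. By Hoeffding's inequality, this case contributes to the integrand at most
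$$\Pr\big(A(x)+C_i(x)\ge1\big)\sum_{a>d}a\,e^{-a\varepsilon^2/18}.$$
The sum is negligible, and the probability integrates to at most $E\sum_{\text{non-stayers}}b_{ij}$.

Otherwise $C_i(x)\le2A(x)$ and $A(x)>g_i/(1+\varepsilon)\ge c_i/\omega+7d$. The first of these $A(x)$ learners raises $p_i$ to at least $\varepsilon^2x/r$, and each further one multiplies it by at least $1+\varepsilon$. All decreases together multiply it by at least
$$(1-\lambda_i)^T\ge(1+\varepsilon)^{-(1+2\varepsilon)c_i/\omega}\ge(1+\varepsilon)^{-c_i/\omega-4d}.$$
The last of these learners bids at least the price he meets. If $b^{\max}$ is the largest learner's bid on $i$, it follows that
$$x\le r\varepsilon^{-2}(1+\varepsilon)^{-(A(x)-c_i/\omega-5d)}\,b^{\max}.$$
Summing over the possible values of $A(x)$ shows that the integral in this case is a negligible multiple of $b^{\max}$.

By (2) and (3), expression (6) is a negligible multiple of $V$. This proves (5).

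*The last claim.* For each stayer and each of his $TJ$ possible labels, put weight $\tau/(TJ)$ on the set of good items with $b_{ij}>s_i$. Call this the *pruned solution*. Its mass is at most $\tau$, and by (4) its loads are at most $c_i+12\varepsilon\eta$. By (2), (3) and (5), its expected value is at least $(1-2\sigma-\varepsilon^3)V$. Rescaling it gives the claim. □

The *shortfall* of buyer $j$ is $u_j(\theta_{h_j}p^j)$ minus his utility in Step 4.

**Lemma 5.** *Buyer $j$ takes item $i$ only if $b_{ij}>s_i$. If every item in stock has $B$ copies, the expected total shortfall is at most $(\varepsilon^3+r(3\eta)^B/B!)\,V$.*

*Proof.* By Lemma 1(a), the purchased set $A$ lies in $D_j$. For $i\in A$, minimality gives $b_{ij}\ge\partial_iv_j(A)>s_i$.

Condition on the learners, the testers and their labels. The events that the stayers become buyers with $b_{ij}>s_i$ are independent. For a good item their probabilities sum to at most $3\eta$. So a given buyer with a given label finds that item sold out with probability at most $(3\eta)^B/B!$. Apply Lemma 1(b), (2) and (5). □

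## 4. The Winner Determination Problem

In this section every item has one copy. We first recover $f(N^{-9})/r$, and then treat markets in which $f(N^{-9})$ is small compared with $\mathrm{LP}$.

### 4.1 Thick Markets

Fix $\xi\in(0,1]$ and let $K=\lceil\log_2(nN)\rceil$. At level $k$ we use
$$\varepsilon_k=2^{-k}/N,\qquad \eta_k=\varepsilon_k^3/r,\qquad \sigma_k=\xi\varepsilon_k^5,\qquad\text{so that}\quad \tau_k=\xi\varepsilon_k^{12}/r.$$

**Algorithm: $\mathrm{Sell}(k,c)$.**

1. If $k=K$, stop.
2. Draw $h^*$ uniformly from $\{0,\dots,1/\varepsilon_k-1\}$. Run a pricing round with capacities $c$ and the parameters of level $k$.
3. Call $\mathrm{Sell}(k+1,c'/8)$ eight times in succession, on the remaining pool and items.

A *root call* has $k=0$ and $c_i=\eta_0$ for all $i$. The ratio $c_i/\eta_k$ grows by at most $11\varepsilon_k$ per level, so it stays below $2$. A root call contains $O((nN)^3)$ rounds.

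**Lemma 6.** *Condition on the state at the start of $\mathrm{Sell}(k,c)$. The following hold for this call, including its recursive calls.*

*(a) Each player leaves the pool with probability at most $4\sigma_k$.*

*(b) Item $i$ is sold with probability at most $c_i+26\varepsilon_k\eta_k$.*

*(c) There is an absolute constant $\kappa$ such that, for every admissible $y$ with loads at most $c$, the expected welfare is at least*
$$(1-\kappa\varepsilon_k)\mathrm{val}(y)-8^{K-k}\tau_Kn\,\mathrm{LP}.$$

*Proof.* We use downward induction. At level $K$, part (c) holds because $v_j(I)\le\mathrm{LP}$ for every $j$. Let $k<K$, and omit the index $k$.

The probability in (a) is at most $3\sigma+8\cdot4\sigma/32=4\sigma$.

For (b), Lemmas 4 and 5 bound the probability of a sale in the round by $\varepsilon\eta+E[\omega(C_i^+(s_i)+d)]$. The recursive calls add at most $E[c_i']+13\varepsilon\eta$. By the bound following (4), the total is at most $c_i+26\varepsilon\eta$.

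For (c), Lemma 3 gives $\mathrm{val}(y)\le(1+4\varepsilon)V$. Let $V_h$ be the contribution of labels with $h_j=h$ to $\tau E\sum_{\text{stayers}}v_j(D_j)$. These numbers do not depend on $h^*$, and they sum to $(1-2\sigma)V$.

Fix $h^*$. By Lemma 5 the expected shortfall is at most $4\varepsilon^3V$. Lemma 1(c) compares a buyer's purchase at index $h$ with his candidate set at index $h+1$. Since $\gamma=\varepsilon^2/512$, the round has expected welfare at least
$$\sum_{h>h^*}V_h-O(\varepsilon)V.$$

Let $y'$ be the part of the pruned solution that comes from low labels. Its mass is at most $\tau/512=8\tau_{k+1}$, and its loads are at most $c'$. By (5),
$$E[\mathrm{val}(y')]\ge\sum_{h<h^*}V_h-\varepsilon^3V.$$
For each recursive call, use $y'/8$ restricted to the players and items still present.

To estimate this restriction, condition on the learners, the testers and their labels, which determine $y'$. It uses only good items. By (4), Lemma 5 and part (b), each good item has been sold before the recursive call with probability at most $6\eta$. By part (a), each stayer has left with probability at most $2\sigma$. So every edge counted in $y'$ survives with probability at least $1-6r\eta-2\sigma=1-O(\varepsilon)$.

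Finally, $V_{h^*}$ averages to at most $\varepsilon V$ over the cut. Apart from the additive term, the round and the eight calls therefore yield at least $(1-\kappa\varepsilon/2-O(\varepsilon))V$. The implied constant does not depend on $\kappa$, so a large $\kappa$ completes the induction. □

For a root call, the additive term in (c) is at most
$$N^{-9}\tau_0\mathrm{LP}\le N^{-9}\eta_0f(\tau_0/\eta_0),\qquad\text{where }\tau_0/\eta_0=\xi N^{-9}. \tag{7}$$

The *thick mechanism* makes $N^4$ successive root calls with $\xi=1$.

**Theorem 7.** *The thick mechanism has expected welfare at least $(1-O(1/N))f(N^{-9})/r$.*

*Proof.* Let $y$ attain $f(N^{-9})$. In each root call use $\eta_0y$, restricted to the remaining players and items. By Lemma 6, an edge and its owner survive one call with conditional probability at least $1-N^{-3}(1+O(1/N))$. The expected number of calls at whose start they are present is thus at least $(1-O(1/N))N^3$. Now use Lemma 6(c), (7) and $\eta_0N^3=1/r$. □

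### 4.2 Floor Prices

We next find prices of total about $f(N^{-9})$ that leave only a polylogarithmic excess of demand.

**Lemma 8.** *One can discard each player with probability at most $2/N$, by coins alone, and compute item prices $q$ from the discarded reports, with the following properties. Let $P'$ be the set of remaining players. Put $Z_j=D_j(q)$, $m_{ij}=\partial_iv_j(Z_j)$, and*
$$W=\sum_{j\in P'}v_j(Z_j),\qquad \Gamma=\sum_i\sum_{j,l\in P'}\min\{m_{ij},m_{il}\}.$$
*Then*
$$E[q(I)]\le f(N^{-9})+O(\mathrm{LP}/N),\qquad E[W]=O(N^{10})\mathrm{LP},\qquad E[\Gamma]=O(rN^{22})\mathrm{LP}.$$

*Proof.* Run Steps 1 and 2 of a pricing round with the parameters of a root call and $\xi=1$. Discard the learners and testers. With $\varepsilon=1/N$, put
$$q^1=(1+2\varepsilon)\bar p,\qquad Z_j^1=D_j(q^1),\qquad m^1_{ij}=\partial_iv_j(Z_j^1),\qquad W^1=\sum_{\text{stayers}}v_j(Z_j^1).$$
Lemmas 3 and 4 give $E[q^1(I)]\le(1+O(\varepsilon))f(N^{-9})$.

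Since $v_j(Z_j^1)\ge q^1(Z_j^1)$ and utility is convex in the prices,
$$\frac{\varepsilon}{1+2\varepsilon}v_j(Z_j^1)\le u_j((1+\varepsilon)\bar p)\le\frac1T\sum_tu_j((1+\varepsilon)P(t)).$$
For a stayer, the right side is at most the average of $u_j(\theta_{h_j}p^j)$ over his labels. Hence $E[W^1]=O(N)U/\tau=O(N^{10})\mathrm{LP}$.

Now discard each stayer independently with probability $1/N$, and set
$$q_i=q_i^1+\frac1{rN^{11}}\sum_{l\text{ newly discarded}}m^1_{il}.$$
By (2), $q(I)\le q^1(I)+N^{-11}W^1$. By Lemma 1(a), $Z_j\subseteq Z_j^1$. This proves the first two bounds.

For the third, rank the stayers at item $i$ by $m^1_{ij}$, breaking ties by index. Suppose $k$ of them rank above $j$, of whom $k'_{ij}$ remain and $k''_{ij}$ are discarded. Then
$$\Gamma\le\sum_{j\in P'}\sum_{i\in Z_j}m^1_{ij}(1+2k'_{ij}).$$
The variable $X=k'_{ij}-2Nk''_{ij}$ has mean at most $-k$ and variance at most $9Nk$. For $k\ge1$, the inequality $X_+\le(X-E[X])^2/(4|E[X]|)$ gives $E[X_+]\le9N/4$. Also $m^1_{ij}k''_{ij}\le rN^{11}q_i$ and $q(Z_j)\le v_j(Z_j)$. Given the first step, we obtain
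$$E[\Gamma]\le O(rN)W^1+4rN^{12}W^1.\qquad\square$$

### 4.3 Thin Markets

Set
$$\delta=N^{-22},\qquad L=N^{35},\qquad \mu_0=N^{-36},\qquad \Lambda=N^{70},\qquad \beta=\frac1{8r\delta L}.$$
For $Y\subseteq P'$, let $(x(Y),z(Y))$ be an optimal solution of (1) for the players in $Y$, where player $j$ keeps only his edges inside $Z_j$. It is chosen by a fixed deterministic rule.

**Algorithm: the Thin Mechanism.**

1. Compute $q$, $P'$ and the sets $Z_j$ as in Lemma 8.
2. Put each player of $P'$ into the *reserve* $Q$ independently with probability $\delta$. Draw $1/\delta$ independent uniform subsets $Y_s$ of $P'\setminus Q$. For $l\in Q$, define
$$\hat z_{le}=\delta\sum_sz_{le}(Y_s\cup\{l\}),\qquad a_{il}=\sum_{e\ni i}w_{le}\hat z_{le},\qquad a_l(X)=\sum_{i\in X}a_{il}.$$
3. For each *layer* $t=1,\dots,L$, do the following.
   - Each unused player of $Q$ independently becomes a buyer of layer $t$ with probability $\beta$. He draws $\theta_j=1+hN^{-12}$, with $h$ uniform in $\{0,\dots,N^{11}-1\}$.
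   - Draw $\mu$ uniformly from $[\mu_0,(1+1/N)\mu_0]$. Each player of $Q$ who is still unused independently becomes a *guard* of layer $t$ with probability $\mu$.
   - Define
$$G_t=\frac1{8r\delta\mu_0}\sum_{l\text{ guard of layer }t}a_l,\qquad \pi_t=q+G_t+\Lambda\sum_{j\text{ buyer of an earlier layer}}\mathrm{Ext}_j[\tilde A_j].$$
   - The *tentative set* of a buyer $j$ of layer $t$ is $\tilde A_j=D_j(\theta_j\pi_t)$.
4. A buyer $j$ of layer $t$ receives $A_j=D_j(\theta_j\pi_t+\phi_j)$ and pays this tariff, where
$$\phi_j=\sum_{l\ne j\text{ buyer of layer }t}\mathrm{Ext}_l[Z_l]+\frac1\Lambda\sum_{l\text{ buyer of a later layer}}\mathrm{Ext}_l[Z_l].$$

The variable $\mu$ serves only to define the distribution of the guard set, whose probabilities are rational.

**Lemma 9.** *The thin mechanism is feasible and universally truthful.*

*Proof.* Lemma 1(a) gives $A_j\subseteq\tilde A_j\subseteq Z_j$. For two buyers in the same layer, apply Lemma 2 with $\alpha=1$. If $j$ is in an earlier layer than $l$, apply it with $\alpha=1/\Lambda$ and the sets $\tilde A_j$ and $Z_l$.

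The report of buyer $j$ may affect later tentative sets. But $\phi_j$ uses only the other buyers' valuations and their sets $Z_l$, and $\pi_t$ uses only non-buyers and earlier buyers. So his tariff does not depend on his report. □

For the next three lemmas, condition on Step 1. Let $Y$ contain each player of $P'$ independently with probability $\rho=(1-\delta)/2$. This is the distribution of each $Y_s$. Define
$$\bar x_{il}=E[x_{il}(Y\cup\{l\})],\qquad \bar z_{le}=E[z_{le}(Y\cup\{l\})],\qquad M=\sum_{l,e}w_{le}\bar z_{le}.$$
The mechanism does not compute these averages. They are the benchmark that the guards protect.

**Lemma 10.** *The following statements hold.*

*(a) $\sum_l\bar x_{il}\le1/\rho$ for every $i$. Also $\mathrm{LP}(P')-q(I)\le M\le\mathrm{LP}/\rho$, where $\mathrm{LP}(P')$ is the value of (1) for the players of $P'$.*

*(b) $E\big[|\hat z_{le}-\bar z_{le}|\mid l\in Q\big]\le\sqrt{2\delta}$.*

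*(c) For $l\ne l'$, $E[\hat z_{l'e}\mid l,l'\in Q]\le2\bar z_{l'e}$.*

*Proof.* (a) Setting the variables of absent players to zero, we have $\bar x=E[x(Y)]/\rho$ and $\bar z=E[z(Y)]/\rho$. This gives both upper bounds. For the lower bound, take an optimal fractional solution for $P'$ and intersect each bundle of player $j$ with $Z_j$. By Lemma 1(a), the value drops by at most $q(I)$. Restriction to $Y$ keeps a fraction $\rho$ of what remains, in expectation.

(b) The function $F(Y)=z_{le}(Y\cup\{l\})$ takes values in $[0,1]$ and does not depend on the membership of $l$. For $s\ne s'$, the pairs $(\mathbf 1[j\in Y_s],\mathbf 1[j\in Y_{s'}])$ are independent over $j$, and each has correlation $\delta/(1+\delta)$. Expand $F$ in the orthonormal basis of products of standardized membership indicators. This gives
$$\mathrm{Cov}(F(Y_s),F(Y_{s'}))=\sum_{X\ne\emptyset}\hat F(X)^2\Big(\frac\delta{1+\delta}\Big)^{|X|}\le\delta.$$
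So the average of the $1/\delta$ values has variance at most $2\delta$.

(c) Given $l\in Q$, each $Y_s$ is distributed as $Y$ given $l\notin Y$. The latter event has probability at least $1/2$. □

**Lemma 11.** *The tentative sets satisfy*
$$E\sum_{\text{buyers}}v_j(\tilde A_j)\ge\frac1{8r}\left(\frac M2-2q(I)-O\Big(\frac{\mathrm{LP}+q(I)}N+\frac W{N^{11}}\Big)\right).$$

*Proof.* Let $R=\sum_t\sum_{j\text{ buyer of layer }t}G_t(\tilde A_j)$. The tentative value is at least $R$ plus the sum of the buyers' utilities $u_j(\theta_j\pi_t)$. We first bound the harm that tentative purchases do to unused players, and then bound these utilities.

*Harm.* Let $j$ be a buyer of layer $t$, and let $l\in Q$ be unused after that layer. Let $\tilde A_j^{+l}$ be the tentative set that $j$ would have chosen had $l$ been an additional guard of layer $t$. By Lemma 1(a), $\tilde A_j^{+l}\subseteq\tilde A_j$. Summing over all such $j$, define
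$$H_l=\sum_j\Big(a_l(\tilde A_j^{+l})+2\Lambda\big(v_j(\tilde A_j)-v_j(\tilde A_j^{+l})\big)\Big).$$

Condition on everything up to and including the choice of the buyers of layer $t$ and their multipliers. Then $\tilde A_j$ is a nonincreasing function of the guard set. For fixed $\mu$, switching the coin of $l$ gives
$$E\sum_{l\text{ unused}}a_l(\tilde A_j^{+l})=\frac{1-\mu}\mu E\sum_{l\text{ guard}}a_l(\tilde A_j)\le8r\delta\,E[G_t(\tilde A_j)].$$
Let $\Phi(\mu)$ be the expectation of $v_j(\tilde A_j)$ at guard probability $\mu$. Differentiating this polynomial (the Margulis–Russo formula) gives
$$E\sum_{l\text{ unused}}\big(v_j(\tilde A_j)-v_j(\tilde A_j^{+l})\big)=-(1-\mu)\Phi'(\mu).$$
The function $\Phi$ is nonincreasing with values in $[0,v_j(Z_j)]$. So the average of the right side over $\mu$ is at most $Nv_j(Z_j)/\mu_0$.

Each player is a buyer with probability at most $\delta\beta L=1/(8r)$. Therefore
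$$E\sum_{l\in Q}H_l\le8r\delta\,E[R]+\frac{\Lambda NW}{4r\mu_0}. \tag{8}$$

*Utility.* Suppose that $l$ becomes a buyer in layer $t$. Let $X_l$ be the union of the sets $\tilde A_j^{+l}$ over buyers $j$ of earlier layers. Consider the bundle
$$S=\{i:\bar x_{il}\ge\Theta\}\setminus X_l,\qquad \Theta\text{ uniform in }(0,1].$$
An edge disjoint from $X_l$ lies in $S$ with probability at least $\bar z_{le}$. Hence
$$E_\Theta[v_l(S)]\ge\sum_ew_{le}\big(\bar z_{le}-|\bar z_{le}-\hat z_{le}|\big)-a_l(X_l).$$
Since $S$ avoids $\tilde A_j^{+l}$, we also have $\mathrm{Ext}_j[\tilde A_j](S)\le v_j(\tilde A_j)-v_j(\tilde A_j^{+l})$.

Averaged over the guards of layer $t$, the utility of $l$ is thus at least $\Psi_l-H_l$, where
$$\Psi_l=\sum_ew_{le}\big(\bar z_{le}-|\bar z_{le}-\hat z_{le}|\big)-\Big(1+\frac1N\Big)^2\sum_i\bar x_{il}\Big(q_i+\frac1{8r\delta}\sum_{l'\in Q\setminus\{l\}}a_{il'}\Big).$$
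By Lemma 10(a) and (c),
$$E\sum_{l\in Q}\sum_i\bar x_{il}\sum_{l'\in Q\setminus\{l\}}a_{il'}\le\frac{2\delta^2rM}\rho.$$
With Lemma 10(b), this yields
$$\delta M\ \ge\ E\sum_{l\in Q}\Psi_l\ \ge\ \delta\left(M-\sqrt{2\delta}\,W-\big(1+O(1/N)\big)\Big(2q(I)+\frac M2\Big)\right). \tag{9}$$

A player of $Q$ is still unused at the start of layer $t$ with probability at least $1-L(\beta+2\mu_0)=1-O(1/N)$. This probability is the same for all players, and the event is independent of $\Psi_l$. So the expected total utility is at least
$$\beta L\Big(E\sum_{l\in Q}\Psi_l-O(\delta M/N)-E\sum_{l\in Q}H_l\Big).$$
Now use $\beta L=1/(8r\delta)$. The first term of (8) costs exactly $E[R]$, which we recover when we add $R$ to the utilities. The second costs $O(N^{129}W/r^2)$, which is $O(W/(rN^{11}))$ for large $r$. The lemma follows from (9). □

**Lemma 12.** *The final sets satisfy*
$$E\sum_{\text{buyers}}v_j(A_j)\ge E\sum_{\text{buyers}}v_j(\tilde A_j)-\frac W{rN^{11}}-\frac\Gamma{r^2N^{23}}.$$

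*Proof.* Let $\alpha_{jl}\in\{0,1/\Lambda,1\}$ be the coefficient of $\mathrm{Ext}_l[Z_l]$ in $\phi_j$. By (2) and Lemma 1(b), adding $\phi_j$ lowers the utility of $j$ by at most
$$\sum_l\sum_i\min\{m_{ij},\alpha_{jl}m_{il}\}.$$
Let $n_i(x)=|\{j\in P':m_{ij}>x\}|$, so that $\Gamma=\sum_i\int_0^\infty n_i(x)^2dx$. The Cauchy–Schwarz inequality gives
$$\sum_i\sum_{j,l\in P'}\min\{m_{ij},m_{il}/\Lambda\}=\sum_i\int_0^\infty n_i(x)n_i(\Lambda x)\,dx\le\Gamma/\sqrt\Lambda.$$
Two distinct players are both buyers with probability at most $1/(64r^2)$. They are buyers in the same layer with probability at most $1/(64r^2L)$. The expected total loss of utility is therefore at most $\Gamma/(32r^2N^{35})$.

Apply Lemma 1(c) with $\gamma=N^{-12}$. It compares $A_j$ with the tentative set at the next multiplier. Since $\theta_j$ is uniform on $N^{11}$ values and independent of $\pi_t$, this shift loses at most $v_j(Z_j)/N^{11}$ on average. Summing over buyers proves the lemma. □

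### 4.4 The Combined Mechanism

**Theorem 13.** *There is an absolute constant $r_0$ with the following property. For rank-$r$ hypergraph valuations, there is a universally truthful, individually rational, polynomial-time mechanism whose expected welfare is at least*
$$\frac{\mathrm{LP}}{22\max\{r,r_0\}}.$$

*Proof.* Assume $r\ge r_0$. We have $E[\mathrm{LP}(P')]\ge(1-2/N)\mathrm{LP}$. By Lemmas 8 and 10–12, the thin mechanism has expected welfare at least
$$\frac{\mathrm{LP}-5f(N^{-9})-O(\mathrm{LP}/N)}{16r}.$$
Run it with probability $16/21$, and run the thick mechanism with probability $5/21$. By Theorem 7, the terms in $f(N^{-9})$ cancel. The expected welfare is at least $(1-O(1/N))\mathrm{LP}/(21r)$, which is at least $\mathrm{LP}/(22r)$ for large $r_0$.

Both mechanisms perform polynomially many demand computations, LP solutions and price updates, on rational numbers of polynomial length. □

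**Remark:** The exponent of the running time does not depend on $r$.

## 5. The Multi-Unit Winner Determination Problem

Now every item has $B$ copies, and a player receives at most one copy of each. The relaxation has mass $1$ and loads $B$, so its value is $\mathrm{LP}_B=Bf(1/B)$. We may assume $B\le n$, since otherwise every player can be given every item.

**Theorem 14.** *For rank-$r$ hypergraph valuations and $B$ copies of every item, there is a universally truthful, individually rational, polynomial-time mechanism with expected welfare*
$$\Omega\!\left(\frac{\mathrm{LP}_B}{r^{1/B}\log^{21}2r}\right).$$

*Proof.* Again assume $r\ge r_0$. Let $a^*=\lceil\log_2r\rceil$ and $x_a=2^{-a}N^{-9}/B$ for $0\le a\le a^*$. Then $Bf(x_0)\ge N^{-9}\mathrm{LP}_B$. Put $\eta=B(rN)^{-1/B}/9$. We choose between two mechanisms by a fair coin.

*First mechanism.* Take $\xi=2^{-a^*}/B$ and make $n_0=\lfloor Br^{-1/B}/(24\eta_0)\rfloor$ root calls. Each call is given one copy of every item still in stock.

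By Lemma 6(a), a player leaves the pool with probability at most $4n_0\sigma_0\le4/N^2$. By Lemma 6(b), each call sells a given item with conditional probability at most $2\eta_0$. The item therefore sells out with probability at most
$$\frac{(2\eta_0n_0)^B}{B!}\le\frac{(e/12)^B}r\le\frac1{4r}.$$
So every edge survives, together with its owner, with probability at least $1/2$. Since $\tau_0/\eta_0=x_{a^*}$, Lemma 6(c) and (7) give expected welfare
$$\Omega(n_0\eta_0)f(x_{a^*})=\Omega(\eta)f(x_{a^*}).$$

*Second mechanism.* Draw $a$ uniformly from $\{1,\dots,a^*\}$. Run one pricing round with all copies in stock and
$$\varepsilon=1/N,\qquad c_i=\eta,\qquad \sigma=N^4x_a,\qquad h^*=0.$$
Then $\tau=\eta x_a\le1$ and $(3\eta)^B/B!\le1/(rN)$. Welfare is at least the buyers' utility, so by (3) and Lemma 5 its expectation is at least $U-O(V/N)$.

Apply Lemma 3, with $\alpha=1/2$, to $\eta/2$ times a solution attaining $f(x_{a-1})$. Bound $V$ by Lemma 4. The expected welfare is at least
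$$\frac\eta2\Big(f(x_{a-1})-f(x_a)-O\big(f(x_0)/N\big)\Big).$$
Its average over $a$ is at least
$$\frac\eta{2a^*}\Big(\big(1-O(a^*/N)\big)f(x_0)-f(x_{a^*})\Big).$$

Since $a^*/N=O(1/\log r)$, the mixture has expected welfare $\Omega(\eta f(x_0)/a^*)$. This is $\Omega(\mathrm{LP}_B/(r^{1/B}N^{10}\log r))$, as claimed. □

**Remark:** The factor $r^{1/B}$ is necessary relative to $\mathrm{LP}_B$, by a standard example (see [5]). Take $n$ single-minded players of value $1$, and for every $B+1$ of them an item that exactly those players need. Then $r=\binom{n-1}B$, at most $B$ players can be served, and $\mathrm{LP}_B\ge n/2$. The gap is at least $r^{1/B}/(2e)$.

## 6. Remarks and Open Questions

For hypergraph valuations, we have shown that the guarantee of the geometric rounding can be attained up to a constant factor when the valuations are private. Our mechanisms reach it through prices and do not run the rounding itself. The constant $r_0$ in our proof is extremely large. We make no claim of practical efficiency and have performed no computational tests.

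Three questions remain. The first is whether the ratio $22r$ can be lowered to $(1+o(1))r$, and whether a ratio close to $2$ is possible for $r=2$. The second is whether the logarithmic factor in Theorem 14 can be removed for $B\ge2$. The thin mechanism does not extend directly, because a buyer who may choose which holder to buy out no longer faces a submodular tariff. The third is whether a deterministic truthful polynomial-time mechanism can achieve a ratio that depends only on $r$.
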